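# How Many Random Sequences Can Be Stored in Lower Order Distributions

Claude

*Autonomous unpublished manuscript*

The component distributions of order at most $k$ of a distribution on $n$ binary digits occupy $D=\binom n1+\cdots+\binom nk$ registers. This paper determines when they lose no information, for distributions carried by $m$ independent, uniformly random sequences. Fix $\varepsilon>0$, let $k=o(n)$, and let $k$ exceed a constant depending only on $\varepsilon$. Put $m^*=D/(2n\ln2)$. With probability tending to one, the components have exactly one extension if $m\le(1-\varepsilon)m^*$, and they have an extension positive on all $2^n$ sequences if $m\ge(1+\varepsilon)m^*$.

For equally probable sequences and $m\le D/(\varepsilon n)$, the relative entropy from the true distribution to the maximum entropy extension is shown, under the same conditions, to be $\max(0,\,n\ln2-D/2m)$ to within $\varepsilon n$. The critical number $m^*$ agrees, constant included, with the one known for $D$ random linear measurements.

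## I. INTRODUCTION

Lewis (1959) proposed storing lower order components of a distribution and replacing the distribution by their extension of least information. He noticed that the extension is sometimes unique, so that nothing is lost, and he regarded this case as degenerate. He also found the general solution too complicated to use and turned to products of a few components. This left open how much the full set of components can hold. We answer the question for distributions carried by random sequences.

For arbitrary sequences the answer is small. Uniqueness is guaranteed up to $2^k-1$ sequences (Kahle, 2010), and a parity check on $k+1$ digits shows that no more can be guaranteed. For random sequences one can use sums of squares; see Tropp (2018) for $k=2$. That method needs a polynomial of degree at most $k/2$ vanishing on the sequences, so for fixed $k$ it ends at order $n^{\lfloor k/2\rfloor}$. We show that the true order is $n^{k-1}$ for every sufficiently large fixed $k$, and we find the constant up to a factor tending to one as $k$ grows.

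Donoho and Tanner (2009) showed that $D$ random linear measurements of a distribution on $N\gg D$ points determine typical distributions with up to about $D/(2\ln(N/D))$ atoms. Monajemi et al. (2013) observed experimentally that several deterministic systems share the thresholds of random measurements. For $N=2^n$ and $k=o(n)$, the Donoho–Tanner number is asymptotic to $m^*$. Lower order distributions therefore attain it as $k\to\infty$, although they are deterministic and assign nearly parallel vectors to neighboring sequences.

The proof starts from the outer product rule for higher order associative memories. For fixed $k$ that rule makes order $n^{k-1}/\ln n$ random sequences exact local optima (Baldi and Venkatesh, 1987), and order $n^{k-1}$ approximate local optima (Newman, 1988). We need exact global optima of equal value.

Our results do not cover small $k$ or $k$ proportional to $n$, and they give no fast method of computing the extension.

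## II. EXTENSIONS AND THE CRITICAL NUMBER OF SEQUENCES

Write sequences as $x\in\{-1,1\}^n$, and put $\chi_S(x)=\prod_{i\in S}x_i$. Knowing the components of $P$ of order at most $k$ is the same as knowing the $D$ *moments* $E_P\chi_S$, $1\le|S|\le k$. An *extension* is any distribution with these moments.

The information in a distribution $Q$ is $I(Q)=n\ln2-H(Q)$, in natural units. Let $P'$ be the extension of least information. Lewis's closeness measure satisfies (Csiszár, 1975)

$$I_{P-P'}=\sum_xP(x)\ln\frac{P(x)}{P'(x)}=I(P)-I(P').$$

Let $\xi_1,\dots,\xi_m$ be independent uniform sequences, and let $m^*=D/(2n\ln2)$.

**Theorem 1.** *For every $0<\varepsilon<1$ there is a $k_0$ such that, if $k_0\le k=o(n)$, the following hold with probability tending to one as $n\to\infty$.*

*(a) If $m\le(1-\varepsilon)m^*$, every distribution supported within $\{\xi_1,\dots,\xi_m\}$ is the only extension of its components of order at most $k$. Moreover, some polynomial of degree at most $k$ attains its maximum over the cube at exactly these sequences.*

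*(b) If $m\ge(1+\varepsilon)m^*$, the components of every distribution positive on $\xi_1,\dots,\xi_m$ have infinitely many extensions, including one positive on all $2^n$ sequences.*

**Theorem 2.** *For every $0<\varepsilon<1$ there is a $k_0$ with the following property. Let $k_0\le k=o(n)$ and $m\le D/(\varepsilon n)$, and let $P$ give weight $1/m$ to each $\xi_a$. With probability tending to one,*

$$\left|I_{P-P'}-\max\left(0,\;n\ln2-\frac D{2m}\right)\right|\le\varepsilon n.$$

We use the inequalities of Hoeffding and Bernstein, and the Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013). We also use two matrix estimates. Let $v_1,\dots,v_m\in\mathbb R^N$ be independent, with $Ev_bv_b^T$ the identity and $\|v_b\|^2=N$. Put $G_{ab}=\langle v_a,v_b\rangle/N$. Then

$$\Pr\Big(\Big\|\sum_bv_bv_b^T\Big\|\ge t\Big)\le N(em/t)^{t/N}\qquad(t\ge em)\tag{1}$$

by Tropp (2012), and

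$$E\|G-\mathrm{Id}\|\le C\Big(\ln m\cdot E\max_a\sum_{b\ne a}G_{ab}^2\Big)^{1/2}\qquad(m\le N)\tag{2}$$

by Vershynin (2012, Theorem 5.62).

## III. ESTIMATES FOR KERNELS

We may assume $\varepsilon\le1/2$. Until the end of Section VI we take $m\le D/(\varepsilon n)$. Choose $\tau$ small in terms of $\varepsilon$, then $k_0$ large in terms of $\tau$, and finally $n$ large. Positive constants $c,C$ may depend on $\varepsilon$ but not on $\tau,k,n$. Put

$$\nu=(k/n)^{1/4},\qquad\Lambda=n\nu^3=k/\nu.$$

Then $\nu\to0$, and

$$D\sim\tbinom nk,\qquad\nu^{-4k}\le D\le(e\nu^{-4})^k,\qquad D\ge n^{1000},\qquad\ln D=o(\Lambda).$$

A quantity is *negligible* if it is at most $e^{-c\Lambda}$. It remains so after multiplication by a fixed power of $D$. An event is *typical* if its complement has negligible probability.

Fix a set $U$ of at least $(1-2\tau/k)n$ digit positions. Let $q(z)$ be the mean of $z_i$ over $U$. The *overlap* of $x$ and $\xi$ is $q(x\xi)$, where the product is taken digit by digit.

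The *kernel* of a family $\mathcal E$ of sets is the average of $\chi_S$ over $S\in\mathcal E$. Let $e_j$ denote the elementary symmetric polynomial. Every kernel used below has one of two forms:

- $g(z)\,e_j(z_W)/\binom{|W|}j$, where $|g|\le1$, $k-2\le j\le k$, and $W$ is $U$ with at most one position removed;
- the *full kernel* $D^{-1}\sum_{j=1}^ke_j(z)$, for which $U$ is the set of all positions.

**Lemma 1.** *These kernels satisfy $|\kappa(z)|\le D^{-1/5}$ if $|q(z)|\le2\nu$, and $|\kappa(z)|\le\tau q(z)^2$ if $\nu\le|q(z)|\le1-\tau$.*

*Proof.* Consider $w$ signs $z_i$ with mean $q$. On the circle $|t|=\rho$, the inequality of the means gives

$$\prod_i|1+tz_i|\le\exp(w|q|\rho+w\rho^2/2).$$

Take $r=|q|+\sqrt{j/w}$ and $\rho=j/(wr)\le1$. The exponent is at most $j$, so Cauchy's estimate gives $|e_i|\le(ewr/j)^j$ for all $i\le j$. Also $\binom wj\ge(e(w-j)/j)^j/(e\sqrt j)$. Thus, in both ranges,

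$$|\kappa(z)|\le3k^{3/2}\big(|q(z)|+C\nu^2\big)^{k-2}.$$

In the first range this is at most $(4\nu)^{k-2}\le D^{-1/5}$. In the second it is at most $12k^{3/2}(1-\tau/2)^{k-4}q(z)^2$. ∎

Call $\xi$ *remote* from $x$ if $|q(x\xi)|\le\nu$. A uniform $\xi$ fails to be remote from a given $x$ with negligible probability. Write $x^A$ for $x$ with the digits in $A$ reversed, and put

$$d=|A|,\qquad u=kd/n.$$

**Lemma 2.** *Typically all overlaps of distinct $\xi_a,\xi_b$ are at most $\nu/2$ in absolute value, and the following hold for every $x$. At most $n$ of the $\xi_b$ fail to be remote from $x$, and the sum of their squared overlaps with $x$ is at most $C$. If $x=\xi_a^A$, this sum with $b=a$ omitted is at most $Cd/n$.*

*Proof.* The first assertion follows from Hoeffding's inequality.

Let $s=\lceil C_1\nu^{-2}\rceil\le n$. There are $e^{o(n)}$ sets $B$ of at most $s$ indices. Hoeffding's inequality on nets of the two unit spheres shows that typically, for all such $B$ and all $v\in\mathbb R^U$,

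$$\sum_{b\in B}\langle v,\xi_b|_U\rangle^2\le C_2n\|v\|^2,$$

with $C_2$ absolute. Take $v=x|_U$. If $C_1$ is large, there cannot be $s$ overlaps exceeding $\nu$, and the sum of squares is at most $C$.

For the last assertion take $v=(x-\xi_a)|_U$. An overlap exceeding $\nu$, with $b\ne a$, is at most $2|\langle v,\xi_b|_U\rangle|/|U|$ in absolute value. ∎

We measure a polynomial $F$ by three kinds of linear functionals, called *tests*. Put

$$\Gamma_lF(x)=\frac n{2k}\big[F(x)-F(x^{\{l\}})\big]-F(x).$$

1. A *value* test is $F(x)$.
2. A *slope* test is $\sqrt{k/n}\,\langle v,\Gamma F(x)\rangle$. Here $v$ belongs to a fixed $\frac12$-net of the unit sphere, of size $e^{O(n)}$, containing the coordinate vectors.
3. A *remainder* test, defined for $0<u\le1$, is
$$R_{x,A}F=\frac1{6u}\Big[F(x^A)-F(x)-\sum_{l\in A}\big(F(x^{\{l\}})-F(x)\big)\Big].$$

There are $e^{O(n)}$ tests. For each test $L$, the mean of $(L\chi_S)^2$ over all $k$-sets $S$ is at most one. For slopes, this holds because $\sum_{l\in S}v_l$ has variance at most $k/n$. For remainders, put $t=|S\cap A|$. The bracket is at most $2t(t-1)$ in absolute value. The $r$th factorial moment of $t$ is at most $u^r$, so the bracket has mean square at most $28u^2$.

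By orthogonality, the kernel of a family $\mathcal E$ of $k$-sets therefore satisfies

$$E_\xi\big[L\kappa(\,\cdot\,\xi)\big]^2\le D/|\mathcal E|^2.\tag{3}$$

Call $\xi$ remote from a test if it is remote from $x$, and also from $x^A$ for a remainder. A test combines values at these points and their neighbors, with total absolute coefficient at most $n^2$. For remote $\xi$, Lemma 1 gives

$$|L\kappa(\,\cdot\,\xi)|\le n^2D^{-1/5}.\tag{4}$$

For a sum $F=\sum_b\psi_b$, let $L^\circ F$ be the sum of $L\psi_b$ over those $b$ for which $\xi_b$ is remote from $L$. For a value test we write $F^\circ(x)$. We say that $F$ has *level* $\alpha$ if

$$\begin{gathered}
|F^\circ(\xi_a)|\le C\alpha\nu^{3/2},\qquad|\Gamma_l^\circ F(\xi_a)|\le C\alpha\nu^{-1/2},\\
|F^\circ(\pm\xi_a^A)|\le C\alpha\tau^{1/3},\qquad|R^\circ_{\xi_a,A}F|\le C\alpha\tau^{1/3},\\
|F^\circ(x)|\le C\alpha
\end{gathered}\tag{5}$$

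for all $a,l,x$ and all $A$ with $d\le\tau n$ for which the test is defined.

Suppose that each test occurring in (5) obeys

$$\Pr\big(|L^\circ F|>C\alpha\sqrt{t/n}\big)\le4e^{-t}\qquad(1\le t\le n).\tag{6}$$

Then (5) is typical. To see this, use the union bound with $t=\Lambda$, $\tau^{2/3}n$ and $n$ in its three lines.

In particular, $\sum_b\kappa(x\xi_b)$ typically has level 2 when $\kappa$ is the kernel of all $k$-subsets of $U$. Here (6) follows from (3), (4) and Bernstein's inequality, since restriction to remote terms changes the means negligibly. For a test located by $\xi_a$, first condition on $\xi_a$, which is not remote from that test. The same argument proves the value bounds in (5) for the full kernel, whose mean square is $1/D$.

## IV. CONSTRUCTION OF A POLYNOMIAL WITH PRESCRIBED MAXIMA

Let $m\le(1-\varepsilon)m^*$. A sum of kernels has a peak near each $\xi_a$, but interference gives a small fraction of the slopes the wrong sign. We remove the large slope errors in stages. Each stage uses previously unused digits, whose signs are independent of the errors to be corrected.

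Successive correction appears in Candès and Tao (2005), and the use of fresh randomness at each stage is due to Gross (2011). Our final stage is least squares interpolation, as in Fuchs (2004).

Put

$$\tau_j=2^{-j}\tau,\qquad\alpha_0=2,\qquad\alpha_j=2^{-10j}\tau\quad(j\ge1).$$

Let $J$ be the least integer with $2^{-10J}\le\nu$. Reserve disjoint sets of positions $T_1,\dots,T_J,T_*$, with

$$|T_j|=\lfloor\tau_jn/k\rfloor,\qquad|T_*|=\lfloor\tau n/k\rfloor.$$

All these sizes tend to infinity. Let $U$ be the set of remaining positions, and let $V_j=U\cup T_1\cup\cdots\cup T_j$. We use the following kernels.

- $\kappa_0$ belongs to the $k$-subsets of $U$. There are at least $(1-2\tau)\binom nk$ of them.
- $\kappa_{j,l}$, for $l\in V_{j-1}$, belongs to the sets consisting of $l$, one element of $T_j$, and $k-2$ elements of $U\setminus\{l\}$. There are at least $c\tau_j(k/n)D\ge D/n^2$ of them.
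- $\kappa_*$ belongs to the sets consisting of one element of $T_*$ and $k-1$ elements of $U$. There are at least $c\tau D$ of them.

Given vectors $y_a^j\in\mathbb R^{V_j}$, with coordinate means $\bar y_a^j$, define $F_j=\sum_a\psi_{j,a}$ by

$$\psi_{0,a}(x)=\kappa_0(x\xi_a),\qquad
\psi_{j+1,a}(x)=-\frac kn\sum_{l\in V_j}(y_{a,l}^j-\bar y_a^j)\,\kappa_{j+1,l}(x\xi_a).$$

Thus $\psi_{j,a}(\xi_a)=0$ for $j\ge1$.

**Lemma 3.** *The vectors $y_a^j$, $0\le j<J$, can be chosen as functions of the digits in $V_j$ of $\xi_1,\dots,\xi_m$ so that typically, for all $a$ and $j<J$,*

$$\big|\Gamma_l(F_j-\psi_{j,a})(\xi_a)-y_{a,l}^j\big|\le\tau_j\qquad(l\in V_j),\tag{7}$$

$$\frac kn\|y_a^j\|_1\le\tau_{j+1}^2,\tag{8}$$

*and, for all tests $L$ and $j\le J$,*

$$\sum_{b\text{ remote}}(L\psi_{j,b})^2\le\alpha_j^2/n.\tag{9}$$

*Proof.* For $j\ge1$, let $h_{j,L}(\xi)$ be the vector with entries $(k/n)L\kappa_{j,l}(\,\cdot\,\xi)$, less their mean. Then

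$$L\psi_{j,b}=-\langle h_{j,L}(\xi_b),y_b^{j-1}\rangle.$$

A set $S$ belongs to the families of at most $k$ indices $l$. The calculation of (3) therefore gives $E\|h_{j,L}\|^2\le Ck/(\tau_j^2D)$. For remote $\xi$, (4) gives $\|h_{j,L}(\xi)\|\le D^{-1/6}$. By Bernstein's inequality,

$$\sum_{b\text{ remote}}\|h_{j,L}(\xi_b)\|^2\le\frac{Ck}{\tau_j^2n}\tag{10}$$

except with probability $e^{-n^2}$. Hence (10) typically holds for all $j,L$. The same argument proves (9) for $j=0$. By (1), we may also assume

$$\Big\|\sum_bv_bv_b^T\Big\|\le nD,\qquad v_b=(\chi_S(\xi_b))_{|S|=k}.\tag{11}$$

Suppose that (9) holds at stage $j$, and (8) at the preceding stages. We construct $y^j$.

*Definition of the correction.* Give each $\xi_b$ a twin $\xi_b'$ and a polynomial $\delta_b$.

- If $j=0$, the twin is an independent uniform sequence, and $\delta_b=\kappa_0(\,\cdot\,\xi_b)-\kappa_0(\,\cdot\,\xi_b')$.
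- If $j\ge1$, the twin is $\xi_b^{T_j}$, and $\delta_b=\psi_{j,b}$.

Exchanging a sequence with its twin preserves the joint law, negates its $\delta_b$, and leaves the other $\delta$'s unchanged.

Let $g_b$ be independent standard Gaussian variables. For $x\in\{\xi_a,\xi_a'\}$ put

$$Z_a(x)=\sqrt{\pi/2}\sum_{b\ne a}|g_b|\,\big(\Gamma_l\delta_b(x)\big)_{l\in V_j}.$$

Let $\phi_s(t)=\operatorname{sign}(t)(|t|-s)_+$, applied to each coordinate, and define

$$y_a^j=E\big[\phi_{\tau_j}(Z_a(\xi_a))\,\big|\,\xi_1,\dots,\xi_m\big].$$

This depends only on the digits in $V_j$. The conditional mean of $Z_a(\xi_a)$ is the slope vector in (7). Since $|t-\phi_s(t)|\le s$, (7) follows.

*The Gaussian array.* Condition on the unordered pairs $\{\xi_b,\xi_b'\}$. Their orientations, multiplied by the $|g_b|$, form a standard Gaussian vector $\gamma$. The array $Z$ is a linear function of $\gamma$. Typically the pairs have the following three properties, none of which depends on the orientations.

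(i) Each $Z_a(x)$ has covariance at most $\sigma^2\mathrm{Id}$, where $\sigma^2=C\alpha_j^2/k$. Indeed, the members of every other pair are remote from $x$. Apply (9) to the slope tests, and pass from the net to all unit vectors. For $j=0$, apply (9) to the twins as well.

(ii) Estimate (10) holds with the sum extended over both members of each pair. This is because the twins are themselves independent and uniform.

(iii) The map from $\gamma$ to the whole array has norm at most $n^6$. To see this, use (11), (8) and the sizes of the kernel families. They show that the coefficient vector of $\sum_b\gamma_b\delta_b$ has norm at most $Cn^3\sqrt{n/D}\,\|\gamma\|$. Each $\Gamma_l$ multiplies coefficients by numbers of size at most $n$. Applying (11) again, to the sequences and to their twins, and summing over $l$ gives the bound $Cn^{11/2}$.

By (i), a coordinate of $Z_a(x)$ exceeds $\tau_j/2$ in absolute value with probability at most

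$$p=2\exp(-ck\tau_j^2/\alpha_j^2)\le\tau_j^6.$$

The last inequality holds for all $j$ once $k_0$ is large, since $\tau_j/\alpha_j\ge2^{9j-1}\tau$. As $\phi_s$ is odd, the Gaussian Poincaré inequality gives, for $s\ge\tau_j/2$ and any fixed $h$,

$$E\langle h,\phi_s(Z_a(x))\rangle^2\le\sigma^2p\|h\|^2.\tag{12}$$

*Size of the correction.* By (12) and Gaussian concentration,

$$\|\phi_{\tau_j/2}(Z_a(x))\|_2\le\sigma\big(\sqrt{np}+\sqrt{2\Lambda}\big)$$

except with probability $e^{-\Lambda}$. Also $|\phi_s(t)|\le(2/s)\phi_{s/2}(t)^2$. Thus typically, for all $a$ and both choices of $x$,

$$\frac kn\|\phi_{\tau_j}(Z_a(x))\|_1\le\frac{C\alpha_j^2}{\tau_j}(p+\nu^3)\le\tfrac12\tau_{j+1}^2.\tag{13}$$

*Interference caused by the correction.* For a test $L$, define $M_L\ge0$ by

$$M_L^2=\sum_a\ \sum_{\substack{x\in\{\xi_a,\xi_a'\}\\x\text{ remote from }L}}
\big\langle h_{j+1,L}(x),\phi_{\tau_j}(Z_a(x))\big\rangle^2.$$

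By (ii) and (12),

$$EM_L^2\le C\alpha_j^2\tau_j^4/n\le\alpha_{j+1}^2/(16n).$$

By (iii), $M_L$ is a Lipschitz function of $\gamma$ with constant at most $n^6D^{-1/6}$. Since $\alpha_{j+1}\ge1/n$, Gaussian concentration gives

$$M_L\le\alpha_{j+1}/(2\sqrt n)\tag{14}$$

except with probability $e^{-n^2}$. Hence (14) typically holds for all tests.

*Removal of the auxiliary variables.* Given the $\xi$'s, consider the maximum over $a$ of the left side of (8), and the maximum over $L$ of the square root of the left side of (9) at stage $j+1$. Both are seminorms of the array $y^j$.

Evaluate them instead at $(\phi_{\tau_j}(Z_a(\xi_a)))_a$. By (13) and (14), each is typically at most half its required bound. On the event that the earlier stages succeeded, their second moments are at most $D^{O(1)}$. By the Cauchy–Schwarz inequality, their expected excesses over half the required bounds are negligible. Jensen's and Markov's inequalities now prove (8), and (9) at stage $j+1$.

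For $j\ge1$, properties (i)–(iii) depend on the $\xi$'s alone, so we restrict to them before taking expectations. Each stage therefore adds at most $e^{-c\Lambda}$ to the failure probability, with the same $c$. There are $O(\ln n)$ stages. ∎

For $j\ge1$, condition on everything except the choice between $\xi_b$ and $\xi_b^{T_j}$ for each $b$. Then $L^\circ F_j$ is a sum with independent signs, whose squared coefficients are bounded by (9). A test located by $\xi_a$ has only two possible positions. Hoeffding's inequality gives (6), so $F_j$ typically has level $\alpha_j$.

It remains to make the values equal. Put

$$r_a=1-\sum_{j=0}^JF_j(\xi_a).$$

By (5), $\|r\|_\infty\le C\nu^{3/2}$. As in (10), typically

$$\sum_{b\text{ remote}}[L\kappa_*(\,\cdot\,\xi_b)]^2\le C/(\tau^2n)\tag{15}$$

for every test.

Let $G_{ab}=\kappa_*(\xi_a\xi_b)$. By (15), the rows of $G-\mathrm{Id}$ typically have squared norm at most $C/(\tau^2n)$, and they always have squared norm at most $m$. Since $\ln m=o(n)$, (2) gives $\|G-\mathrm{Id}\|\le1/2$ with probability tending to one. Define

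$$w=G^{-1}r,\qquad F_*(x)=\sum_aw_a\kappa_*(x\xi_a),\qquad f=F_0+\cdots+F_J+F_*.$$

Then $f$ is homogeneous of degree $k$, and $f(\xi_a)=1$ for every $a$.

To estimate $F_*$, condition on everything except the orientations $s_b=\pm1$ of the pairs $\{\xi_b,\xi_b^{T_*}\}$. The vector $r$ is then fixed. Let $G^0$ be the Gram matrix for reference orientations. Relative to those orientations, the coefficient vector of $F_*$ is $(G^0)^{-1}(s_br_b)_b$.

By (15), each $L^\circ F_*$ is a sum with independent signs and coefficient norm at most $C\nu^{3/2}/(\tau\sqrt n)$. Likewise, the rows of $(G^0)^{-1}-\mathrm{Id}$ have norm at most $C/(\tau\sqrt n)$. Hoeffding's inequality shows that, with probability tending to one,

$$F_*\text{ has level }\tau\nu,\qquad\|w\|_\infty\le\tau^2.\tag{16}$$

## V. UNIQUENESS BELOW THE CRITICAL NUMBER

We now locate the maxima of $f$. By (8) and (16), the kernels attached to any one $\xi_b$ have total absolute coefficient at most 2.

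*Far sequences.* Suppose $x$ is at distance greater than $\tau n$ from every $\pm\xi_b$. All its overlaps are then at most $1-\tau$ in absolute value. By Lemmas 1 and 2, the terms that are not remote contribute at most $C\tau$. By (5), so do the remote parts of $F_1,\dots,F_J,F_*$ together.

The terms of $F_0^\circ(x)$ are independent, are bounded by $D^{-1/5}$, and have negligible means. Their total variance is at most

$$\frac m{\binom{|U|}k}\le\frac{1-\varepsilon/2}{2n\ln2}.$$

Bernstein's inequality gives

$$\Pr\big(|F_0^\circ(x)|>1-\varepsilon/8\big)\le2^{-(1+c)n}.$$

This permits a union bound over the cube, and it is the source of the constant in $m^*$. Thus $|f(x)|\le1-\varepsilon/8+C\tau<1$ for every far $x$.

*Near sequences.* Let $x=\xi_a^A$ with $1\le d\le\tau n$, and put $z=x\xi_a$. We claim that

$$|f(x)-\kappa_0(z)|\le C\tau^{1/3}\min(u,1).\tag{17}$$

If $u\ge1$, the correction terms attached to $\xi_a$ total $O(\tau^2)$. The remote terms total $O(\tau^{1/3})$ by (5), and the other terms total $O(\tau)$ by Lemmas 1 and 2. This proves (17) in that case.

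If $u<1$, we compute $f(x)-f(\xi_a)$ in two parts.

First consider the terms with $b\ne a$. Write the change in each as the sum of its single digit changes plus a remainder. By (5), the remainders of the remote terms total $O(\tau^{1/3}u)$. For the at most $n$ other indices, the values at $x$ total $O(\tau d/n)$ by Lemmas 1 and 2. Their values at $\xi_a$ and its neighbors are $O(D^{-1/5})$. Hence their remainders total $O(\tau u)$.

The single digit changes at stage $j$ add up to

$$-\frac{2k}n\sum_{l\in A\cap V_j}\big[\Gamma_l^\circ F_j(\xi_a)+F_j^\circ(\xi_a)\big].$$

For $j<J$, (7) and (5) show that this is

$$-\frac{2k}n\sum_{l\in A\cap V_j}y_{a,l}^j+O(\tau_ju).\tag{18}$$

The polynomials $F_J$ and $F_*$ have level at most $\tau\nu$, so their single digit changes total $o(u)$.

Next consider the terms attached to $\xi_a$. In the family defining $\kappa_{j+1,l}$, each position other than $l$ occurs with probability at most $2k/(\tau_{j+1}n)$. Therefore

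$$\kappa_{j+1,l}(z)=z_l+O(u/\tau_{j+1}).$$

Together with (8), this gives

$$\psi_{j+1,a}(x)-\psi_{j+1,a}(\xi_a)=\frac{2k}n\sum_{l\in A\cap V_j}y_{a,l}^j+O(\tau_ju),$$

which cancels the main term of (18). The term with coefficient $w_a$ changes by $O(\tau^2\cdot u/\tau)$, and $\psi_{0,a}$ changes by $\kappa_0(z)-1$. Summation proves (17).

We also have

$$-1+c\le\kappa_0(z)\le1-c\min\big(k|A\cap U|/n,\,1\big).\tag{19}$$

To prove this, let $d'=\min(|A\cap U|,\lfloor n/4k\rfloor)$. Choose $d'$ positions in $A\cap U$ and $d'$ in $U\setminus A$. A random $k$-subset $S$ of $U$ contains exactly one of them with probability at least $\lambda-\lambda^2$, where $\lambda=2d'k/|U|\le0.6$. Given this event, the two parities of $|S\cap A|$ are equally likely. This proves the upper bound, and it proves the lower bound when $d'=\lfloor n/4k\rfloor$. Otherwise $S$ misses $A$ with probability at least $0.7$.

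The reserved positions contribute nothing to the decrease in (19). We therefore perform the construction twice, with disjoint reserved sets, and average the two polynomials. At least one of the two sets $U$ contains half of $A$. For small $\tau$, (17) and (19) show that the average $\bar f$ satisfies $|\bar f(x)|<1$. Homogeneity covers the sequences near $-\xi_a$. Hence

$$\bar f(\xi_a)=1,\qquad|\bar f(x)|<1\quad\text{for }x\notin\{\pm\xi_1,\dots,\pm\xi_m\}.$$

If $k$ is odd, the maxima are exactly the $\xi_a$. If $k$ is even, apply the construction, with $\varepsilon/2$, to the uniform sequences $\pm(1,\xi_a)$ of length $n+1$, with independent random signs. Then set the first variable equal to 1. This gives a polynomial of degree at most $k$ with exactly the required maxima.

Now let $P$ be supported within the $\xi_a$. Every extension gives this polynomial expectation one, so it is also supported within the $\xi_a$. Since $G$ is invertible, the moments determine its weights. This proves Theorem 1(a). ∎

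## VI. EXTENSIONS ABOVE THE CRITICAL NUMBER

Let $(1+\varepsilon)m^*\le m\le D/(\varepsilon n)$. Let $\mu$ be the moment vector of the distribution giving weight $1/m$ to each $\xi_a$. We first construct a distribution with nearly prescribed moments and then correct them exactly.

The first step is a truncated second moment argument, of the kind used for higher order spin systems by Talagrand (2000) and by Bovier and Niederhauser (2001). The correction rests on the following fact.

**Lemma 4.** *Every vector in $\mathbb R^D$ of norm at most $3^{-k}/2$ is the moment vector of a distribution.*

*Proof.* Let $F$ have degree at most $k$ and mean zero. The hypercontractive inequality $\|F\|_4\le3^{k/2}\|F\|_2$ (O'Donnell, 2014, Chapter 9) and Hölder's inequality give

$$\max F\ge\|F\|_1/2\ge3^{-k}\|F\|_2/2.$$

Thus no hyperplane separates the given vector from the convex set of moment vectors. ∎

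Let $\kappa$ be the full kernel. Obtain $\tilde\kappa$ by setting $\kappa$ to zero where $|q|>\nu$ and then subtracting the mean. Then $\|\tilde\kappa-\kappa\|_2$ is negligible, and $|\tilde\kappa|\le2D^{-1/5}$. Put

$$\theta=\frac D{(1-2\tau)m},\qquad\beta=\frac{m\theta^2}D,\qquad M=e^{(1+2\tau)\beta/2}.$$

For small $\tau$ we have $\varepsilon n\le\beta\le2n$ and $M\le2^{n/(1+\varepsilon/2)}$. Define

$$X_a(x)=\theta\tilde\kappa(x\xi_a),\qquad W(x)=\prod_a(1+X_a(x)),\qquad\ell(x)=1+\sum_aX_a(x).$$

Here $W>0$, $EW(x)=1$, and $|\ell|\le D$. The function $\ell$ has mean one, and its coefficients of degrees $1,\dots,k$ differ negligibly from $\mu/(1-2\tau)$.

Let $\widetilde W=W\mathbf1_{\{W\le M\}}$, and let $\eta$ be the vector of coefficients of $\widetilde W-\ell$ of degrees $0,\dots,k$. Then

$$E\|\eta\|^2=2^{-n}\sum_z(1+D\kappa(z))\,\Delta(z),\qquad
\Delta(xy)=E\big[(\widetilde W-\ell)(x)\,(\widetilde W-\ell)(y)\big].\tag{20}$$

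By orthogonality, $\omega=mEX_1(x)X_1(y)$ differs negligibly from $\beta\kappa(xy)$. We divide the sum in (20) into three ranges.

*Range $|q(z)|\le\nu$.* Here $\omega=o(1)$. Without truncation, the expectation defining $\Delta$ would be

$$(1+\omega/m)^m-1-\omega=O(\omega^2).$$

Since $|X_a|\le CnD^{-1/5}$, expansion of each factor to second order gives

$$EW(x)^{1+\tau}W(y)=\exp\big(\tau(1+\tau)\beta/2+o(1)\big).$$

The same holds with $W(y)$ omitted. Using $\mathbf1_{\{W>M\}}\le(W/M)^\tau$, we find that truncation changes $\Delta$ by at most $CDe^{-\tau^2\beta/2}$, which is negligible. The mean square of $\kappa$ is $1/D$, so by Lemma 1 this range contributes at most $Cn^2D^{-1/5}$.

*Range $\nu<|q(z)|\le1-\tau$.* Lemma 1 gives

$$|\Delta|\le EW(x)W(y)+3D^2\le2e^{2\tau nq^2}+3D^2.$$

Each of the at most $n+1$ values of $q$ has probability at most $e^{-nq^2/2}$. The contribution is negligible.

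*Range $|q(z)|>1-\tau$.* Here $|\Delta|\le M+3D^2$. The range has probability at most $2^{1-n}e^{n\tau\ln(e/\tau)}$. By the bound on $M$, the contribution is negligible for small $\tau$.

It follows that $\|\eta\|\le D^{-1/12}$ with probability tending to one. Since $E\|\mu\|^2=D/m\le2n$, we may also assume $\|\mu\|\le n$.

Normalize $\widetilde W$ to a distribution $Q_1$. Its moment vector is $\mu/(1-2\tau)+\zeta$, where $\|\zeta\|\le CnD^{-1/12}$. Its density relative to the uniform distribution is at most $2M$.

Because $D\ge n^{1000}$ and $D^{1/k}\to\infty$, Lemma 4 supplies a distribution $Q_2$ with moment vector $-(1-2\tau)\zeta/\tau$. Let $Q_3$ be uniform. Then

$$Q=(1-2\tau)Q_1+\tau Q_2+\tau Q_3$$

has moment vector exactly $\mu$ and is positive everywhere. By convexity of information,

$$I(Q)\le\ln(2M)+\tau n\le\frac D{2m}+C\tau n.\tag{21}$$

To prove Theorem 1(b) for any $m\ge(1+\varepsilon)m^*$, apply this construction to the first $\lceil(1+\varepsilon)m^*\rceil$ sequences. A distribution positive on those sequences contains a positive multiple of their equally weighted distribution. Replace that part by $Q$. The result is an everywhere positive extension. Adding any sufficiently small multiple of $x_1x_2\cdots x_n$ gives another. ∎

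## VII. CLOSENESS OF THE MINIMUM INFORMATION EXTENSION

Let $P$ be as in Theorem 2. Since $H(P)\le\ln m=o(n)$, it suffices to show that $I(P')$ is within $\varepsilon n/2$ of $\min(n\ln2,\,D/2m)$.

For the upper bound, if $m<(1+\varepsilon/2)m^*$, use $I(P')\le n\ln2$. Otherwise use (21), with $\varepsilon/2$ in place of $\varepsilon$.

For the lower bound, if $m\le m^*/2$, Theorem 1(a) gives $P'=P$. Otherwise put $\beta=D/m\le3n$ and $F(x)=\sum_a\kappa(x\xi_a)$, with $\kappa$ the full kernel. By (5),

$$E_{P'}F=E_PF=1+o(1).$$

Nonnegativity of relative entropy gives

$$I(P')\ge\beta E_{P'}F-\ln\Big(2^{-n}\sum_xe^{\beta F(x)}\Big).\tag{22}$$

For far $x$, Lemmas 1 and 2 give $F(x)\le F^\circ(x)+C\tau$. The terms of $F^\circ(x)$ are independent and bounded by $D^{-1/5}$, and their means are negligible. Expansion to second order gives

$$Ee^{\beta F^\circ(x)}\le\exp\big(\beta^2m/2D+o(1)\big)=e^{\beta/2+o(1)}.$$

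By Markov's inequality, with probability tending to one the far sequences contribute at most $ne^{\beta/2+C\tau n}$ to the average in (22).

For the remaining $x$, (5) and Lemmas 1 and 2 give $F(x)\le1+C\tau^{1/3}$. These sequences form a fraction at most $m2^{1-n}e^{n\tau\ln(e/\tau)}$ of the cube. Substitution in (22) yields

$$I(P')\ge\min(\beta/2,\;n\ln2)-C\tau^{1/3}n.$$

For small $\tau$ this proves Theorem 2. ∎

*Example 1.* Let $k\to\infty$ with $k=o(n)$. At the critical number, the stored sequences contain $nm^*\approx0.72D$ binary digits. Doubling the number of equally probable sequences raises the closeness measure to $(\frac12+o(1))\,n\ln2$, so half the information in $P$ is lost.

*Example 2.* Take $m=\lfloor m^*/2\rfloor$ equally probable sequences, with $k_0\le k=o(n)$. With probability tending to one, the minimum information extension is exact, and every moment satisfies $\mu_S^2\le4\ln D/m$ by Hoeffding's inequality. The information in a component on a set $B$ of at most $k$ digits is then at most

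$$\sum_{\emptyset\ne S\subseteq B}\mu_S^2\le2^{k+2}\ln D/m.$$

A product approximation in Lewis's sense has at most $n$ factors. Each contributes at most the information in its component. Hence every product with factors of order at most $k$ retains at most $n2^{k+2}\ln D/m=o(1)$ of the information $n\ln2-o(n)$, although the components together retain all of it.
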